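# Generalization Error for Distributed Linear Regression with Quantized Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the unknowns of a linear model are split over several nodes and learnt by CoCoA from $n$ observations. For Gaussian regressors, the expected generalization error after one iteration is known exactly, and it is infinite only if some node holds $n-1$, $n$ or $n+1$ unknowns. We show that for discrete regressors, the width of this harmful window depends on the arithmetic of their values. If Gaussian regressors are rounded to any fixed precision, the width is of order $\log n$. Outside the window the Gaussian formula is asymptotically exact, while inside it the expected error exceeds $n^{cn}$ at every iteration and at convergence. A single transcendental level can widen the window to order $n$ and raise the error to $e^{cn^2}$. For random signs, we locate the threshold for the $q$th moment of the error between $(q-1)\log_2 n$ and $q\log_2 n$. The proofs rest on tail bounds for the smallest nonzero singular value that reach far below the probability of singularity.

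## I. Introduction

When the unknowns of a learning problem are divided over a network, the designer must decide how many to give to each node. Hellkvist, Özçelikkale and Ahlén [1] showed that this choice can ruin generalization without affecting the training error. They computed the expected error of the first CoCoA [2] iterate for Gaussian regressors, extending the centralized formulas of [3], [4]. Their guideline is to keep every local dimension $p_k$ away from $n$. In their formula, a distance of two already makes the expected error finite.

Stored data are discrete, so it is natural to ask how far from $n$ one must stay in that case. Existing results do not answer this question.

- The sub-Gaussian results in [5], and the universality results in [6], hold with high probability or almost surely. They do not control the expectation.
- The bounds on expected risk in [7], [8] assume almost sure full rank or a small-ball condition. Discrete regressors violate both.
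- Tail bounds for the least singular value [9], including the recent sharp ones [10], [11], cannot fall below the probability of singularity, which is only exponentially small. An invertible sign matrix, however, can have an inverse of norm $n^{(1/2+o(1))n}$ [12].

We are not aware of an earlier proof that the expected error stays bounded for sign regressors, even when $p_k=2n$.

In this article, we prove that the formula of [1] is asymptotically exact for lattice and algebraic regressors once $|p_k-n|\ge C\log n$ for all $k$. We also prove that neither hypothesis can be dropped. The logarithmic margin is needed for rounded Gaussians at every precision, and transcendental levels can make the formula fail on a whole interval of ratios $p_k/n$. The same conclusions hold for centralized least squares.

Several tools come from earlier work. The upper bounds use dissociated sets as in inverse Littlewood–Offord theory [13], row exposure as in [14], and rows of maximal volume [15]. The lower bounds use Dirichlet's pigeonhole principle, the Fourier positivity familiar from [14], and a theorem of Nguyen and Wood [16]. Trading large entries for additional rows and columns is an old device, see for instance [17].

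**Notation:** $M^+$ is the pseudoinverse of $M$ and $\sigma_+(M)$ is its smallest nonzero singular value, so $\|M^+\|=1/\sigma_+(M)$. We set $\sigma_+(0)=\infty$. An *atom* of a random variable is a value of positive probability. We write $\mathbb E[X;\Omega]$ for $\mathbb E[X1_\Omega]$. The positive constants $c,C$ may change between lines and depend on fixed parameters, but not on the dimensions. Estimates are claimed for sufficiently large dimensions.

## II. Problem Statement

We observe $y=Ax$, where $x\in\mathbb R^p$ is unknown. The entries of $A\in\mathbb R^{n\times p}$ are i.i.d. copies of a symmetric sub-Gaussian variable $\xi$ of variance one. For a new regressor $a$, the generalization error of an estimate $\hat x$ is
$$\mathbb E_a[(a^Tx-a^T\hat x)^2]=\|x-\hat x\|^2 .$$

The data are partitioned as $A=[A_1,\dots,A_K]$ and $x=[x_1;\dots;x_K]$, where $A_k$ has $p_k$ columns. We fix $K\ge2$, $\kappa\ge1$ and the law of $\xi$, and let $n\to\infty$ subject to $p\le\kappa n$ and $\kappa^{-1}\le\|x_k\|\le\kappa$. The *margin* of the partitioning is
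$$d=\min_k|p_k-n| .$$

We call $\xi$

- a *sign* if it is uniform on $\{-1,1\}$;
- *lattice* if a nonzero multiple of it is integer-valued;
- *arithmetic* if it is lattice, or if a nonzero multiple of it takes finitely many values, all algebraic.

## III. Distributed Solution Approach

We use CoCoA with exact local solvers and no regularization, as in [1]. Starting from $\hat x^0=0$, node $k$ computes
$$\hat x_k^{t+1}=\hat x_k^t+\tfrac1K A_k^+(y-A\hat x^t).$$
Put $P_k=A_kA_k^+$ and $S=\sum_kP_k$. The residual is $(I-S/K)^ty$. It tends to zero, because $0\preceq S\preceq KI$ and $y$ lies in the range of $S$. Hence
$$\hat x^t_k=A_k^+H_ty,\qquad H_t=\frac1K\sum_{s<t}(I-S/K)^s,\qquad H_\infty=S^+, \tag{1}$$
where $t=\infty$ denotes the limit. We write $\mathcal E_t=\|x-\hat x^t\|^2$.

For Gaussian $\xi$ and $d\ge2$, Theorem 1 of [1] states that $\mathbb E\mathcal E_1$ equals
$$\epsilon_G=\sum_k\|x_k\|^2\Big(1-\frac{2K-1}{K^2}\frac{r_k}{p_k}+\frac1{K^2}\sum_{i\ne k}\gamma_i\Big), \tag{2}$$
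where $r_k=\min\{n,p_k\}$ and $\gamma_k=r_k/(|p_k-n|-1)$.

## IV. Quantization, Partitioning and the Generalization Error

We begin by relating the error to the local pseudoinverses.

**Lemma 1.** *(a) $\mathbb E\mathcal E_1$ is given by (2) with $r_k$ replaced by $\mathbb E\operatorname{rank}A_k$ and $\gamma_k$ replaced by $\mathbb E\|A_k^+\|_F^2$.*

*(b) $\sup_t\mathcal E_t\le\|x\|^2\big(1+\max_k\|A_k^+\|^2\max_k\|A_k\|^2\big)$.*

Proof: See Section VII-B. Our first main result shows that a logarithmic margin suffices.

**Theorem 1.** *Let $\xi$ be arithmetic. There is a constant $C_0$ such that, for every fixed $q\ge1$, the condition $d\ge C_0\,q\log n$ implies*
$$\mathbb E\mathcal E_1=(1+o(1))\,\epsilon_G,\qquad \mathbb E\sup_t\mathcal E_t^{\,q}\le C(n/d)^{2q}. \tag{3}$$

Proof: See Section VII-D. When $d$ is proportional to $n$, all moments are bounded uniformly in $t$. Every limit in probability of $\mathcal E_t$ is then also a limit in expectation.

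The next result shows that the logarithm is necessary.

**Theorem 2.** *Let $\xi$ be lattice with a strictly positive characteristic function. There is $c>0$ such that $d\le c\log n$ implies*
$$\mathbb E\mathcal E_t\ge n^{cn}\qquad\text{for all }1\le t\le\infty .$$

Proof: See Section VII-G. The hypothesis holds for every rounded Gaussian (Section V) and every symmetric lattice law with $\mathbb P(\xi=0)>1/2$. For these laws, Theorems 1 and 2 determine the harmful window up to a constant factor.

Without arithmetic structure the window can be much wider.

**Theorem 3.** *Let $\xi$ take finitely many values, with $\mathbb P(\xi=0)>1/2$. Suppose that its positive atoms are proportional to $1,\theta_2,\dots,\theta_L$, where $L\ge2$ and the $\theta_j$ are algebraically independent over $\mathbb Q$. There is $c>0$, depending only on $\kappa$ and the probabilities of the atoms, such that $d\le cn$ implies*
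$$\mathbb E\mathcal E_t\ge e^{cn^2}\qquad\text{for all }1\le t\le\infty .$$

Proof: See Section VII-H. Lebesgue-almost every choice of the $\theta_j$ satisfies the hypothesis.

For signs we obtain explicit constants.

**Theorem 4.** *Let $\xi$ be a sign, and fix a real $q\ge1$ and $0<\delta<1$.*

*(a) If $d\ge(1+\delta)\,q\log_2n$, then (3) holds.*

*(b) If $q>1$ and $d\le(1-\delta)(q-1)\log_2n$, then $\mathbb E\mathcal E_1^{\,q}\ge n^{\delta(q-1)n/2}$.*

Proof: See Sections VII-D and VII-I. Thus the margin needed for the $q$th moment is between $(q-1)\log_2n$ and $q\log_2n$, to leading order.

The results also apply to the centralized estimate $A^+y$. With independent centered noise of variance $\sigma^2>0$, its expected error is
$$\|x\|^2\big(1-\mathbb E\operatorname{rank}A/p\big)+\sigma^2\,\mathbb E\|A^+\|_F^2 .$$
Lemma 3 below gives the asymptotics of the last expectation. Padding a square matrix with zeros and using (8) or (9) gives the lower bounds. The windows of Theorems 1–3 therefore carry over with $d=|p-n|$.

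## V. Examples

*Rounded Gaussians.* Let $\xi$ be proportional to the integer nearest to an $\mathcal N(0,s^2)$ variable, for any $s>0$. Put $\psi(u)=e^{-s^2u^2/2}/u$. By Poisson summation, the characteristic function of this integer at $u\in(0,\pi]$ is
$$2\sin(u/2)\sum_{j\ge0}(-1)^j\big[\psi(u+2\pi j)+\psi(2\pi-u+2\pi j)\big].$$
It is positive, since $\psi$ decreases on $(0,\infty)$. Hence Theorems 1 and 2 apply however fine the rounding is.

*An exact criterion.* Let $\xi$ be proportional to a variable that equals $0$ with probability $0.6$ and each of $\pm1,\pm\theta$ with probability $0.1$, where $\theta>1$. Take $K=2$ and $p_1=p_2=\lceil\alpha n\rceil$ with $\alpha=1+c/2$, for the constant $c$ of Theorem 3. If $\theta$ is algebraic, for instance $3$ or $\sqrt{10}$, then
$$\frac{\mathbb E\mathcal E_1}{\|x\|^2}\to1-\frac3{4\alpha}+\frac1{4(\alpha-1)} .$$
If $\theta$ is transcendental, for instance $\pi$, then $\mathbb E\mathcal E_1\ge e^{cn^2}$. So the expected error stays bounded if and only if $\theta$ is algebraic.

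*Rare events.* For every partitioning, Lemma 1(b) and (F1) below give $\sup_t\mathcal E_t\le Cn^3$ with probability tending to one. The large expectations come from rare training sets, and a simulation should not be expected to reveal them.

## VI. Conclusions

The three-point window of the Gaussian analysis does not survive quantization. A margin of order $\log n$ suffices for all arithmetic laws and is necessary for rounded Gaussians. Generic levels can require a margin of order $n$.

We have not matched the constants in Theorems 1 and 2, nor bounded the window of Theorem 3 from above. For signs, our lower bound covers every moment $q>1$, but not the mean itself.

## VII. Appendix

### A. Known Results

Let $M$ be an $N\times r$ matrix of i.i.d. copies of $\xi$, with $\Delta=N-r\ge0$ and least singular value $\sigma_r(M)$.

**(F1)** [9, Thm. 1.1, Prop. 2.3]. For $\varepsilon>0$ and $u\ge C$,
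$$\mathbb P\big(\sigma_r(M)\le\varepsilon(\sqrt N-\sqrt{r-1})\big)\le(C\varepsilon)^{\Delta+1}+e^{-cN},\qquad \mathbb P(\|M\|>u\sqrt N)\le e^{-cu^2N}.$$
Note that $\sqrt N-\sqrt{r-1}\ge(\Delta+1)/(2\sqrt N)$.

**(F2)** [9, Thm. 4.1]. There is $\tilde c>0$ such that, if $\Delta+1<\tilde cN$, the distance $D_i$ of column $i$ from the span of the other columns satisfies $\mathbb P(D_i<\varepsilon\sqrt{\Delta+1})\le(C\varepsilon)^{\Delta+1}+e^{-cN}$.

**(F3)** [18]. If $r=N$, then $\big(\log|\det M|-\frac12\log(N-1)!\big)/\sqrt{\frac12\log N}$ is asymptotically standard normal. In particular, $|\det M|\ge(\sqrt N/2)^N$ with probability tending to one.

**(F4)** [16, Cor. 1.5]. Let $B$ be $(m-1)\times m$ with i.i.d. integer entries of modulus at most $m$. Suppose that every residue class modulo every prime has probability at most $1-c$. Then $B:\mathbb Z^m\to\mathbb Z^{m-1}$ is surjective with probability tending to $\prod_{j\ge2}\zeta(j)^{-1}>0.43$.

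### B. Proof of Lemma 1

(a) We have
$$x_k-\hat x^1_k=(I-A_k^+A_k/K)x_k-\tfrac1KA_k^+\sum_{j\ne k}A_jx_j .$$
The sum is centered and independent of $A_k$, with covariance $\sum_{j\ne k}\|x_j\|^2I$. Invariance under signed column permutations gives $\mathbb E[A_k^+A_k]=(\mathbb E\operatorname{rank}A_k/p_k)I$. Taking expected squared norms and summing over $k$ proves (a).

(b) Let $f^t$ stack the vectors $f_k^t=A_k(x_k-\hat x_k^t)$, and let $W=[P_1,\dots,P_K]$. Then $f^{t+1}=(I-W^TW/K)f^t$ and $\|W\|^2=\|S\|\le K$. Hence $\|f^t\|\le\|f^0\|\le\|x\|\max_k\|A_k\|$. The claim follows from the orthogonal decomposition $x_k-\hat x_k^t=(I-A_k^+A_k)x_k+A_k^+f_k^t$. ∎

### C. Thin Slabs

Let $\xi$ be arithmetic. Rescale it so that its atoms are integers or finitely many algebraic integers, and some atom $a$ is at least $1$. Signs need no rescaling. Call a vector *admissible* if its entries are atoms of modulus at most $N^2$.

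Let $Z$ be an invertible $j\times j$ matrix, $j\le N$, whose entries are signed sums of at most $N$ such atoms. Then $\det Z$ is a nonzero algebraic integer in a fixed number field. Its conjugates have modulus at most $N^{Cj}$, and their product is a nonzero integer. Thus $|\det Z|\ge N^{-Cj}$. Since $\|Z\|\le N^4$, we obtain
$$\sigma_+(Z)\ge N^{-Cj}. \tag{4}$$

**Lemma 2.** *Let $m\le N$, let $v\in\mathbb R^m$ be a unit vector, and let $0<\eta\le1/(4N)$. Suppose that the slab $\{z:|v^Tz|\le\eta\}$ contains $m$ linearly independent admissible vectors. Let $\rho$ be the probability that a vector $X$ of $m$ i.i.d. copies of $\xi$ lies in the slab.*

*(a) $\rho\le\eta^{c/\log N}$.*

*(b) For signs, $\rho^\ell\le e^{o(N)}\eta$, where $\ell=\lceil\log_2(\sqrt N\log^2N)\rceil$.*

*Proof of (a).* Let $J$ be a maximal set of coordinates such that $|v^Tz|>2\eta$ for every nonzero $z\in\{0,\pm1\}^m$ supported on $J$. It is nonempty, since $\max_i|v_i|\ge N^{-1/2}$. Put $j=|J|$.

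Condition on everything except the signs of those $X_i$, $i\in J$, with $|X_i|=a$. Different sign patterns give values of $v^TX$ more than $2\eta$ apart, so at most one pattern lies in the slab. Averaging gives
$$\rho\le\big(1-\tfrac12\mathbb P(|\xi|=a)\big)^{j}.$$

By maximality, $v=Wv_J+e$, where $\|e\|_\infty\le2\eta$ and $W\in\{0,\pm1\}^{m\times j}$ contains the identity in the rows $J$. From $1\le N\|v_J\|+1/2$ we get $\|v_J\|\ge1/(2N)$.

Every admissible $z$ in the slab satisfies $|(W^Tz)^Tv_J|\le3N^3\eta$. The vectors $W^Tz$ span $\mathbb R^j$, so $j$ of them are the rows of an invertible matrix $Z$. By (4),
$$N^{-Cj}/(2N)\le\|Zv_J\|\le3N^4\eta .$$
Hence $j\ge c\log(1/\eta)/\log N$, which proves (a).

*Proof of (b).* Put $T=2^\ell$ and take independent sign vectors $X_0,\dots,X_{\ell-1}$. The vector $\sum_i2^iX_i$ is uniform on the $T^m$ vectors with odd entries in $(-T,T)$. Let $U$ consist of those among them with $|v^Tz|\le T\eta$. Then $\rho^\ell\le|U|/T^m$.

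Let $b_1,\dots,b_m$ be linearly independent sign vectors in the slab, and let $D$ be the modulus of their determinant. The set $Q=\{\sum_it_ib_i:-1\le t_i<1\}$ has volume $2^mD$, and its translates by $(2\mathbb Z+1)^m$ cover each point exactly $D$ times. On $Q$ we have $|v^Tz|\le m\eta$. By Hoeffding's inequality, the subset $Q'$ on which $\|z\|_\infty\le u:=\sqrt{2N\log(4N)}$ has at least half the volume of $Q$. Therefore
$$2^{m-1}|U|\le\operatorname{vol}(U+Q')\le(2T+2u)^{m-1}\cdot2\sqrt m\,(T+m)\eta .$$
For the last step, integrate first along a coordinate with $|v_i|\ge m^{-1/2}$. It follows that
$$\rho^\ell\le2\sqrt N(1+N)(1+u/T)^N\eta,$$
and $u/T\to0$. ∎

### D. Proof of Theorem 1 and Theorem 4(a)

**Lemma 3.** *Let $M$ be as in Section VII-A, with $\xi$ arithmetic, and fix $s>2$. Suppose that $\Delta\ge C_1s\log N$, for a sufficiently large constant $C_1$ depending only on $\xi$. For signs, suppose only that $\Delta\ge(1+\delta)(s/2)\log_2N$. Then*
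$$\mathbb E\|M^+\|^s\le C(\sqrt N/\Delta)^s,\qquad \mathbb E\|M^+\|_F^2=(1+o(1))\,r/\Delta .$$

*Proof. Step 1.* We show that, for every fixed $c_0>0$,
$$\mathbb E\big[\|M^+\|^s;\ \sigma_+(M)\le e^{-c_0N}\big]\le e^{-cN}. \tag{5}$$
Since $c_0$ is arbitrary, we may rescale $\xi$ as in Section VII-C.

Entries above $N^2$ occur only in the integer case. There, the product of the squared nonzero singular values is a positive integer. So $\|M^+\|\le(Nu)^N$ if the largest modulus of an entry is $u$. The case $u>N^2$ thus contributes at most
$$\sum_{u>N^2}(Nu)^{sN}\,2N^2e^{-cu^2}\le e^{-N}.$$

Now suppose that all rows are admissible and $\sigma_+(M)\le\varepsilon\le e^{-c_0N}$. Let $m=\operatorname{rank}M$, and let $M'$ consist of $m$ linearly independent columns. Since $MM^T\succeq M'M'^T$, we have $\sigma_+(M')\le\varepsilon$. Choose $m-1$ rows of $M'$ spanning a parallelepiped of maximal volume, and let $v$ be their unit normal. If $m=1$, take $v=1$.

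Let $w>0$ be the largest value of $|v^Tz|$ over the rows $z$ of $M'$. Add a row attaining it to the chosen rows, obtaining a square matrix $Z$. By maximality of the volume, each row of $Z$ has distance at least $w$ from the span of the others. Hence $\|Z^{-1}\|_F^2\le m/w^2$, and
$$\varepsilon\ge\sigma_+(M')\ge\sigma_+(Z)\ge w/\sqrt m .$$
All rows of $M'$ therefore lie in the slab with normal $v$ and $\eta=\sqrt N\varepsilon$. Since they span $\mathbb R^m$, this slab satisfies the hypothesis of Lemma 2.

Put $j=N-m+1\ge\Delta+1$. There are at most $N^{2j}$ choices of the columns and the $m-1$ rows. Given their entries, the slab is fixed and the other $j$ rows are independent. By Lemma 2, each lies in the slab with probability at most $\eta^\beta$. Here $\beta=c/\log N$ in general, and $\beta=(2-o(1))/\log_2N$ for signs. Uniformly in $\varepsilon\le e^{-c_0N}$, we get
$$\mathbb P\big(\sigma_+(M)\le\varepsilon,\ \text{rows admissible}\big)\le\sum_{j>\Delta}(N^2\eta^\beta)^j\le\varepsilon^{(1-o(1))\beta\Delta}. \tag{6}$$
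The last exponent exceeds $s$ by a fixed amount. Integrating (6) proves (5).

*Step 2.* We have $\sigma_+(M)\ge\sigma_r(M)$. By (F1), the event $\sigma_+(M)>e^{-c_0N}$ contributes to $\mathbb E\|M^+\|^s$ at most
$$\int_0^\infty\min\Big\{1,\Big(\frac{C\sqrt N}{\Delta u^{1/s}}\Big)^{\Delta+1}\Big\}\,du+e^{sc_0N-cN}.$$
Choose $c_0$ so small that the last term decays exponentially, and so that the same holds with the constant in (F2). Together with (5), this proves the first claim.

*Step 3.* By (F1), $M$ is rank deficient with probability at most $e^{-cN}$. By Hölder's inequality and the first claim, this event contributes an exponentially small amount to $\mathbb E\|M^+\|_F^2$. On the event $\Omega$ of full rank, $\|M^+\|_F^2=\sum_iD_i^{-2}$. It remains to show that $\mathbb E[\Delta/D_1^2;\Omega]\to1$.

Given the other columns, if they are linearly independent, $D_1^2$ is a quadratic form with mean $\Delta+1$ and variance $O(\Delta)$. Hence $\Delta/D_1^2\to1$ in probability. Uniform integrability follows from
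$$\mathbb E[(\sqrt\Delta/D_1)^s;\Omega]=O(1).$$
To verify this bound, note that $D_1\ge\sigma_+(M)$ on $\Omega$. If $\Delta+1\ge\tilde cN$, use the first claim. Otherwise, use (5) where $D_1\le e^{-c_0N}$, and elsewhere integrate (F2) as in Step 2. ∎

Apply Lemma 3 to each $A_k$ or its transpose, so that $n\le N\le\kappa n$. Take $s=3q$ for Theorem 1 and $s=(2+\delta)q$ for Theorem 4(a). Then $\mathbb E\|A_k^+\|_F^2=(1+o(1))\gamma_k$, and (F1) gives $\mathbb E\operatorname{rank}A_k=(1-o(1))r_k$. Each bracket in (2) is at least $(1-1/K)^2$, so Lemma 1(a) gives the first part of (3). The second part follows from Lemma 1(b), Hölder's inequality and the norm bound in (F1). ∎

### E. From a Square Block to the Algorithm

For an $r\times r$ matrix $M$ of i.i.d. copies of $\xi$, put
$$\Gamma_q(r)=\mathbb E\big[\|M^{-1}\|^{2q};\ \det M\ne0\big].$$

**Lemma 4.** *Let $\Delta=|p_k-n|\le n/2$ and $r=\min\{n,p_k\}$.*

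*(a) If $\mu_0=\mathbb P(\xi=0)>0$, then $\mathbb E\mathcal E_t\ge\mu_0^{\kappa n\Delta}n^{-C}\Gamma_1(r)-C$ for all $1\le t\le\infty$.*

*(b) For signs and $q\ge1$, $\mathbb E\mathcal E_1^{\,q}\ge2^{-n\Delta}n^{-C}\Gamma_q(r)-C$.*

*Proof.* Since $\|x\|$ is bounded, it suffices to bound the moments of $\|\hat x_k^t\|$ from below. Let $M$ be the top left $r\times r$ block of $A_k$, and suppose it is invertible.

(a) If $p_k\ge n$, require the last $\Delta$ columns of $A_k$ to vanish. Otherwise, require the last $\Delta$ rows of $A$ to vanish and delete them, which does not change the iterates. The requirement has probability at least $\mu_0^{\kappa n\Delta}$ and leaves the other entries i.i.d.

Now $P_k=I$ and $S=I+Q$, where $Q=\sum_{j\ne k}P_j$. By (1), $H_t$ commutes with $Q$ and $H_t\succeq I/K$. Let $u$ be a unit left singular vector of $M$ for $\sigma_+(M)$, and put $z=H_tu$. Then
$$\|\hat x_k^t\|\ge\|M^{-1}\|\,|z^Ty| .$$
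Signed permutations of the columns within each $A_j$, $j\ne k$, preserve both $z$ and the law of the data. The average of $(z^Ty)^2$ over them is at least $\sum_{j\ne k}\|x_j\|^2\|A_j^Tz\|^2/p_j$.

Fix a column $a$ outside $A_k$. Given $M$, the Paley–Zygmund inequality gives $|a^Tu|\ge1/2$ with probability at least $c$. By (F1), with probability $1-o(1)$ we have $\|a\|\le n$ and $\sigma_+(A_j)\ge1/n$ for all $j\ne k$. On the intersection of these events,
$$\sum_{j\ne k}\|A_j^Tz\|^2\ge\frac{z^TQz}{n^2}\ge\frac{u^TQu}{K^2n^2}\ge\frac{(a^Tu)^2}{K^2n^2\|a\|^2}\ge\frac1{4K^2n^4}.$$
This proves (a).

(b) Require the $\Delta$ extra columns or rows of $A_k$ to copy the first one. Given $M$, this has probability at least $2^{-n\Delta}$, and it implies $\sigma_+(A_k)\le\sqrt{\Delta+1}\,\sigma_+(M)$. For a unit left singular vector $u$ belonging to $\sigma_+(A_k)$, we have $\|\hat x_k^1\|\ge|u^Ty|/(K\sigma_+(A_k))$. Moreover, $\mathbb E[(u^Ty)^2\mid A_k]\ge\kappa^{-2}$. Jensen's inequality completes the proof. ∎

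### F. Ill-Conditioned Matrices

We bound $\Gamma_q$ from below using square matrices of the form
$$M=\begin{bmatrix}B&0\\G&D\end{bmatrix},\qquad B\in\mathbb R^{(m-1)\times m},\quad D\in\mathbb R^{(g+1)\times g}. \tag{7}$$
The block $D$ makes the rows of $G$ act as the digits of a single row with large entries.

**Lemma 5.** *Let $B$ have rank $m-1$ and unit kernel vector $v$. Let $D$ have rank $g$, and let $w^TD=0$ with $\|w\|\ge1$. Put $R=G^Tw$ and $Y=R^Tv$. If $Y\ne0$, then $M$ is invertible and $\|M^{-1}\|\ge1/|Y|$.*

*Proof.* If $M[z;z']=0$, then $z=\lambda v$ and $\lambda Y=0$. Hence $z=0$, and then $z'=0$. Next, choose $u$ with $B^Tu+R=Yv$. Then $\|M^T[u;w]\|=|Y|$, while $\|[u;w]\|\ge1$. ∎

The next lemma controls the probability that $Y=0$.

**Lemma 6.** *Let the entries of $B$ be i.i.d. Suppose that they are uniform on $\{0,1\}$, or that they are symmetric sub-Gaussian integers whose atoms include $0$ and have greatest common divisor one. With probability at least $1/3$, $B$ has rank $m-1$ and its row space contains at most $C_2^m$ integer vectors of norm at most $m$. Here $C_2$ depends only on the law.*

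We call such a matrix *good*.

*Proof.* With probability tending to one, all entries have modulus at most $m$, and
$$\|B\|_F\le Cm,\qquad\det(BB^T)^{1/2}\ge(c\sqrt m)^{m-1}.$$
The determinant bound follows by applying (F3) to one maximal minor. For entries in $\{0,1\}$, first use the correspondence (10) below.

By (F4), $B$ is in addition surjective with probability at least $1/3$. It then has an integer right inverse. So every integer vector in its row space is an integer combination of its rows.

The translates of the cell $\{B^Tt:t\in[-\frac12,\frac12)^{m-1}\}$ by these vectors are disjoint, and each has volume $\det(BB^T)^{1/2}$. The mean squared norm on the cell is $\|B\|_F^2/12$, so at least half of it has norm at most $Cm$. An $(m-1)$-dimensional ball of radius $(C+1)m$ has volume at most $(C'\sqrt m)^{m-1}$. Comparing volumes proves the claim. ∎

**Lemma 7.** *Suppose that $Y$ has a nonnegative characteristic function $\varphi$ and $|Y|\le V$, where $V\ge1$. Then $\mathbb P(|Y|\le\varepsilon)\ge\varepsilon/(10V)$ for $0<\varepsilon\le1$.*

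*Proof.* We have
$$\mathbb P(|Y|\le\varepsilon)\ge\mathbb E(1-|Y|/\varepsilon)_+=\frac\varepsilon{2\pi}\int\varphi(u)\Big(\frac{\sin(\varepsilon u/2)}{\varepsilon u/2}\Big)^2du .$$
The integrand is nonnegative, and it is at least $0.45$ for $|u|\le1/V$. ∎

### G. Proof of Theorem 2

Rescale $\xi$ to be integer-valued with atoms of greatest common divisor one. This changes $\Gamma_1$ only by a constant factor. Let $2\omega>0$ be the minimum of its characteristic function. Fourier inversion gives $\mu_0=\mathbb P(\xi=0)\ge2\omega$. Let $a$ be the least positive atom, and let $L$ be a positive atom with $\tau=\mathbb P(|\xi|>L)\le\omega$.

*Splitting the law.* We can generate $\xi$ by first drawing one of three labels:

- *off*, with probability $\omega$, and then $\xi=0$;
- *tail*, with probability $\tau$, and then $|\xi|>L$;
- *on*, with probability $1-\omega-\tau$, and then $\xi$ has a law $\nu$ on $[-L,L]$.

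The characteristic function of $\nu$ is nonnegative, since $2\omega-\omega-\tau\ge0$. Its mass at zero is $\nu_0=(\mu_0-\omega)/(1-\omega-\tau)$. Put
$$h=-\log\mu_0,\qquad h'=-(1-\omega-\tau)\log\nu_0 .$$
At $\tau=0$ we have $\mu_0=\omega+(1-\omega)\nu_0$, so strict concavity of the logarithm gives $h'>h$. We can therefore fix $L$ such that
$$h'+\log(1-\tau)>h .$$

*The block $D$.* In (7), take $g=\ell=\lfloor\log r/(3\log(a+L))\rfloor$ and $m=r-\ell$. Number the rows of $D$ and $G$ from $0$ to $\ell$. For $1\le i\le\ell$, let column $i$ of $D$ have $L$ in the rows $j<i$, $-a$ in row $i$, and zeros below. Then $D$ has rank $\ell$, and $w^TD=0$ for
$$w_0=1,\qquad w_i=\frac La\sum_{j<i}w_j=\frac La\Big(1+\frac La\Big)^{i-1}.$$

Require this value of $D$, the zero block in (7), a zero row $0$ in $G$, and a good $B$. These requirements have probability at least $e^{-h\ell m-Cm}$. Among the other $\ell m$ entries of $G$, require no tail label and at least $\lfloor(1-\omega-\tau)\ell m\rfloor$ on labels. This has probability at least $\frac12(1-\tau)^{\ell m}$, since a binomial variable reaches the integer part of its mean with probability at least $1/2$. Condition on $B$ and the labels.

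*Small nonzero values.* Since $aw_i>L\sum_{1\le j<i}w_j$, we have $R=0$ only if $G=0$. Thus $\mathbb P(R=0)\le e^{-h'\ell m}/\nu_0$.

The vector $a^\ell R$ has integer entries and norm at most $\sqrt m\,L(a+L)^\ell\le m$. Its characteristic function is nonnegative, so by Fourier inversion no value is more likely than $0$. As $B$ is good,
$$\mathbb P(Y=0)\le b:=C_2^m\,e^{-h'\ell m}/\nu_0 .$$
Put $\varepsilon=20mb<1$. Lemma 7 with $V=m$ gives $\mathbb P(0<|Y|\le\varepsilon)\ge b$. By Lemma 5,
$$\Gamma_1(r)\ge\tfrac12e^{-h\ell m-Cm}(1-\tau)^{\ell m}\frac b{\varepsilon^2}\ge e^{(h'+\log(1-\tau)-h)\ell m-Cm}\ge r^{cr}. \tag{8}$$
Lemma 4(a) now proves the theorem, after decreasing $c$. ∎

### H. Proof of Theorem 3

Rescale $\xi$ so that its positive atoms are $1,\theta_2,\dots,\theta_L$. Use the labels above with $\tau=0$ and $\omega=\mu_0-1/2$. Then $\nu$ is symmetric with $\nu_0\ge1/2$, so its characteristic function is nonnegative. As before, $h'>h$.

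By algebraic independence, there is a ring homomorphism $\chi:\mathbb Z[\theta_2,\dots,\theta_L]\to\mathbb Z$ with $\chi(\theta_j)=j$. It is injective on the atoms. Put $\vartheta=\theta_2-2$, so that $\vartheta\ne0$ and $\chi(\vartheta)=0$.

*The block $D$.* Let $\ell$ be a constant, chosen below. We use $J$ groups of $\ell+3$ rows, so that $g+1=J(\ell+3)$. We call the entry of $w$ belonging to a row its weight. For $0\le i<J$, group $i$ has

- three auxiliary rows of weight $\vartheta^i$;
- $\ell$ digit rows of weights $\vartheta^i\theta_L(1+\theta_L)^{j-1}$, $1\le j\le\ell$.

Every weight except the very first is a combination of earlier weights, with atoms as coefficients. The second and third auxiliary weights copy the first. A digit weight is $\theta_L$ times the sum of the first auxiliary weight and the earlier digit weights of its group. Finally, $\vartheta^{i+1}=\theta_2\vartheta^i-\vartheta^i-\vartheta^i$. These relations, each with coefficient $-1$ on the new weight, form the columns of $D$. Thus $D$ has rank $g$ and $w^TD=0$.

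Require this $D$, the zero block, and zero auxiliary rows in $G$. Require also that $\chi(B)$ is good and that at least $\lfloor(1-\omega)J\ell m\rfloor$ digit entries are on. The probability is at least $\frac16e^{-hJ(\ell+6)m-Cg^2}$. Condition on $B$ and the labels.

*The probability that $Y=0$.* Let $u$ be the vector of signed maximal minors of $B$. Then $\chi(u)$ spans the kernel of $\chi(B)$. In particular $u\ne0$, so $B$ has rank $m-1$ and $v=\pm u/\|u\|$.

Write $R=\sum_i\vartheta^iR_i$ according to the groups, and put $Y_i=R_i^Tu$. These variables are independent. Suppose that $Y=0$. For each $i$, the ring element
$$\sum_{j\ge i}\vartheta^{j-i}Y_j=-\vartheta^{-i}\sum_{j<i}\vartheta^jY_j$$
is then determined by $Y_0,\dots,Y_{i-1}$. Its image under $\chi$ is $\chi(Y_i)$. Hence
$$\mathbb P(Y=0)\le\prod_i\max_z\mathbb P(\chi(Y_i)=z).$$

The image of $\nu$ under $\chi$ also has a nonnegative characteristic function, so each maximum is attained at $z=0$. The vector $\chi(R_i)$ has the form of $R$ in Section VII-G, with $a=1$. The argument there bounds the $i$th factor by $C_2^m\nu_0^{n_i}$, where $n_i$ counts the on labels in group $i$. Thus
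$$\mathbb P(Y=0)\le b:=C_2^{Jm}e^{-h'J\ell m}/\nu_0 .$$

*Choice of parameters.* Fix $\ell$ with $\ell(h'-h)-6h-\log C_2\ge1$. Take $J=\lfloor c'r\rfloor$ for a small $c'>0$, and $m=r-g$. Then $|Y|\le V:=e^{C'm}$, where $C'$ may depend on the $\theta_j$. Lemmas 5 and 7, with $\varepsilon=20Vb<1$, give
$$\Gamma_1(r)\ge\exp\big(Jm-Cg^2-O(m)\big)\ge e^{cr^2}. \tag{9}$$
Apart from the $O(m)$ term, the constants depend only on the probabilities of the atoms. Lemma 4(a) completes the proof. ∎

### I. Proof of Theorem 4(b)

Changing the signs of rows and columns brings a uniform $r\times r$ sign matrix to the form
$$\begin{bmatrix}1&\mathbf 1^T\\\mathbf 1&\mathbf 1\mathbf 1^T-2M\end{bmatrix}, \tag{10}$$
where $M$ is uniform on $\{0,1\}^{(r-1)\times(r-1)}$. The determinant of (10) is $\det(-2M)$, and its inverse contains the block $(-2M)^{-1}$. It therefore suffices to find ill-conditioned matrices (7) with entries in $\{0,1\}$.

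*The block $D$.* Put $\ell=\lfloor\frac12\log_2(r/2)\rfloor$, $P=\lceil\sqrt\ell\rceil$, $g=\ell+2P$ and $m=r-1-g$. Split $\{0,\dots,\ell-1\}$ into residue classes modulo $P$, and also modulo $P+1$. Each index $j$ lies in one class $F_j$ of the first kind and one class $F'_j$ of the second, and $F_j\cap F'_j=\{j\}$.

We use weights $w_0,\dots,w_{\ell-1}$ and one weight $w_F$ for each of the $2P+1$ classes. The columns of $D$ are the coefficient vectors of the equations
$$w_F+\sum_{i\in F}w_i=0\qquad\text{for every class }F,$$
$$w_{F_j}+w_{F'_j}+w_{j+1}+\sum_{i\in(F_j\cup F'_j)\setminus\{j\}}w_i=0\qquad\text{for }0\le j<\ell-1 .$$
All coefficients are $0$ or $1$, because $j+1\notin F_j\cup F_j'$. Given the first set of equations, the second says that $w_{j+1}=2w_j$. So $D$ has rank $g$, and we may take $w_j=2^j$.

The weights of the classes modulo $P$ add up to $1-2^\ell$. Consequently, every integer in $(-2^\ell,2^\ell)$ is the sum of a subset of the weights.

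*Small nonzero values.* Let $B$ be good. The vectors $z\in\{0,\dots,2^\ell-1\}^m$ and their differences have norm at most $m$. Hence $v^Tz$ takes at least $2^{\ell m}/C_2^m$ distinct values in $[-m,m]$. Two of these values differ by at most $\varepsilon=4mC_2^m2^{-\ell m}$. The difference of the corresponding vectors equals $G^Tw$ for some $G$ with entries in $\{0,1\}$. For this $G$, we have $0<|Y|\le\varepsilon$.

Given $B$, prescribing $G$, $D$ and the zero block has probability at least $2^{-2(g+1)r}=2^{-(2+o(1))\ell m}$. By Lemmas 5 and 6,
$$\Gamma_q(r)\ge\tfrac13\,2^{-(2+o(1))\ell m}(2\varepsilon)^{-2q}=r^{(q-1-o(1))r}.$$
For $d\le(1-\delta)(q-1)\log_2n$, Lemma 4(b) now gives $\mathbb E\mathcal E_1^{\,q}\ge n^{(\delta(q-1)-o(1))n}$. ∎
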